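# On Identical Resetting Learning Integrators with Drifting Clocks: Model-Free Feedback Optimization Without Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents that each set one input of a plant, measure a common cost, and keep time with their own clocks. We first show that prescribed dithers fail in this setting. For any dithers of bounded crest factor, at any frequencies, an arbitrarily small clock drift destabilizes a sufficiently large network of persistently resetting learning integrators (PRLIs) on a quadratic cost. We then construct one deterministic hybrid controller, any number of identical copies of which minimize any smooth strongly convex cost to arbitrary accuracy. The copies have no communication links, do not know $N$, and tolerate independent measurement noise and clock rates that vary arbitrarily within a given ratio. They use the cost itself to synchronize and to take turns. From every initial state outside an explicit closed set of measure zero, the network becomes a gradient oracle with uniformly bounded error, and returns one full gradient every $O(N)$ time units. An exceptional set is unavoidable, and the order $N$ is optimal. A semi-global version holds for dynamic plants.

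**Keywords:** Hybrid systems, Extremum seeking, Multi-agent systems, Clock drift, Self-stabilization.

## 1 Introduction

Many plants have a large number of actuators and a single measured performance index. Examples include wind farms, antenna arrays and deformable mirrors. When no model is available, it is natural to attach a scalar extremum seeking (ES) controller to each actuator and let all of them read the same index.

Each controller must then separate its own effect on the cost from the effects of the others. Deterministic ES does so with mutually orthogonal dithers [2,3]. The same principle underlies the *persistently resetting learning integrators* (PRLIs) of Abdelgalil and Poveda [1]. A PRLI correlates the cost with the dither over one period and is then reset. It returns the gradient with an error that is bounded uniformly over the input space, which gives global stability when it feeds an input-to-state stable optimization scheme. All channels in [1] share one timer. Distributed gradient estimation with asynchronous resets is left open there.

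Orthogonality requires two kinds of coordination. The dithers must be assigned, and the clocks must keep them orthogonal. Dither re-use [4] relaxes the first requirement. The asynchronous scheme of Krilašević and Grammatico [5] relaxes the second, but it assumes constant, rationally related sampling periods and frequencies adapted to them, and its guarantee is semi-global. Random perturbations [6,7] need no assignment, but those methods run in common rounds and give probabilistic guarantees. To our knowledge, no published deterministic scheme dispenses with both kinds of coordination.

This paper gives a negative and a positive answer to the question raised in [1].

1. *Prescribed dithers are unstable in large networks* (Theorem 3.1). If the clock rates may deviate from nominal by a fraction $\rho$, and the dithers have crest factor at most $M$, then $2000M^2/\rho^2$ PRLIs with equal amplitudes and step sizes can be destabilized, however small the step size.
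2. *Identical agents that listen to the cost recover the oracle property* (Theorem 5.1). This holds for every $N$, every bounded drift, independent bounded noises, and all initial states outside a closed null set. A gradient takes time $O(N)$, with a constant that depends only on the drift.

The second result builds on ideas from distributed computing: self-stabilization [8], communication by beeps [9], the relay thresholds of Srikanth and Toueg [10], and tree splitting [11]. Signalling through rewards is also used in multiplayer bandits [12]. In those settings a channel is given. Here it has to be built from an unknown function: simultaneous signals can cancel, and noise can make a signal audible to some agents only.

Section 2 contains the preliminaries and Section 3 the instability result. Section 4 describes the controller, and Section 5 establishes its global properties. Section 6 treats dynamic plants, Section 7 gives an example, and Section 8 concludes.

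## 2 Notation, Definitions, and Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and $\mathbf 1$ for the vector of ones. The *range* of a real function on a set is its supremum minus its infimum. For $1$-periodic functions, $\langle v,w\rangle=\int_0^1vw$.

### 2.2 Networks with Asynchronous Resets

Agent $i\in\{1,\dots,N\}$, with $N\ge2$, applies an input $z_i(t)\in\mathbb R$. The plant has one output $y$. For a static map, $y=\phi(z)$.

**Assumption 1.** The cost $\phi:\mathbb R^N\to\mathbb R$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. Its minimizer is $u^\star$.

Fix $\kappa\ge1$. Each agent has a timer, modeled as a hybrid inclusion [13]:
$$\dot\tau_i\in[1/\kappa,1],\qquad \tau_i^+=0\ \text{ when }\tau_i=1,\qquad \tau_i(0)\in[0,1).\tag{1}$$
The rates are arbitrary measurable functions of time, and may be chosen with knowledge of the whole initial state. The first reset of an agent lies in $(0,\kappa]$, and consecutive resets are between $1$ and $\kappa$ apart. The interval between two resets is a *period*. Inputs are right-continuous, and a reset at time $t$ uses the measurements taken before $t$.

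### 2.3 Dithers and Optimization Schemes

Following [1], a continuous $v:[0,1]\to\mathbb R$ is *unbiased persistently exciting* (UPE) if $\int_0^1v=0$ and $\int_0^1v^2=1$. We extend it periodically from $[0,1)$. Its *crest factor* is $\sup|v|$.

We consider first-order schemes that act coordinate by coordinate:
$$\eta_i^+=g\big(\eta_i,\ \partial_i\phi(u)+e_i\big),\qquad u_i=h(\eta_i).\tag{2}$$
Here $g$ and $h$ are continuous and $e$ is the gradient error. The scheme is *input-to-state stable* (ISS) with respect to $\eta^\star$ if there are $\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K_\infty$ such that
$$\|\eta^k-\eta^\star\|\le\beta(\|\eta^0-\eta^\star\|,k)+\alpha(\sup\nolimits_j\|e^j\|).$$
Gradient descent, the heavy ball method and gradient descent projected on a cube have the form (2). Their ISS is studied in [1, Section 4].

## 3 Instability of Prescribed Dithers

The direct way to distribute the algorithm of [1] is to give agent $i$ a UPE function $v_i$ and let it run a PRLI on its own timer:
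$$z_i=u_i+av_i(\tau_i),\qquad \dot p_i=\dot\tau_i\,v_i(\tau_i)\,\phi(z),\qquad (u_i,p_i)^+=(u_i-\gamma p_i/a,\ 0).\tag{3}$$
With orthogonal dithers and identical timers, this is the globally stable gradient scheme of [1].

**Theorem 3.1.** *Let $\kappa>1$ and $\rho=(\kappa-1)/(\kappa+1)$. Let $v_1,\dots,v_N$ be any UPE functions with crest factor at most $M$, where $N\ge2000M^2/\rho^2$. Let*
$$\phi(z)=\tfrac12\|z\|^2+\tfrac12(\mathbf 1^\top z)^2 .$$
*There are periodic solutions of (1) with the following property. For all $a>0$ and $0<r<R$, there is $\gamma^*>0$ such that, for every $\gamma\in(0,\gamma^*)$, some solution of (3) with $\|u(0)\|<r$ and $p(0)=0$ reaches $\|u\|>R$.*

*Proof.* Rescale time so that the admissible rates are $[1-\rho,1+\rho]$, and lift each $\tau_i$ to an increasing real function.

*Step 1: a common scale.* For $\ell\in(0,1]$, let
$$\bar v_i(x)=\frac1\ell\int_{-\ell/2}^{\ell/2}v_i(x+s)\,ds,\qquad E_i=\langle v_i,\bar v_i\rangle .$$
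Each $E_i$ is continuous in $\ell$, tends to $1$ as $\ell\to0$, and vanishes at $\ell=1$. Fix $\ell$ with $\sum_iE_i=N/2$. Define
$$P_i(x)=-\int_{-\ell/2}^{\ell/2}\operatorname{sign}(s)\Big(\frac12-\frac{|s|}\ell\Big)v_i(x+s)\,ds .$$
Then $|P_i|\le M\ell/4$ and, almost everywhere,
$$P_i'=v_i-\bar v_i,\qquad \bar v_i'(x)=\big(v_i(x+\ell/2)-v_i(x-\ell/2)\big)/\ell .$$
The autocorrelation of $v_i$ is even, so $\langle v_i,P_i\rangle=\langle v_i,\bar v_i'\rangle=0$.

*Step 2: random clocks.* Put $\Omega=2\pi\lceil1/\ell\rceil$, $\lambda=\rho/(11M)$ and
$$\Psi_i(t,x)=P_i(x)\cos\Omega t+\Omega^{-1}\bar v_i(x)\sin\Omega t .$$
Since $2\pi\le\Omega\ell\le4\pi$, the function $\Psi_i$ is $3M$-Lipschitz in $x$ and $5M$-Lipschitz in $t$. Let $\zeta_1,\dots,\zeta_N$ be independent and uniform on $[0,1]$. Define $\tau_i(t)$ as the unique solution of
$$\tau_i+\lambda\Psi_i(t,\tau_i)=t+\zeta_i .$$
Then $\tau_i(t+1)=\tau_i(t)+1$. Increments satisfy
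$$|\Delta\tau_i-\Delta t|\le\tfrac{\rho}{11}\big(8\Delta t+3|\Delta\tau_i-\Delta t|\big),$$
so $|\Delta\tau_i-\Delta t|\le\rho\,\Delta t$ and the clocks are admissible.

For fixed $t$, the variable $\tau_i(t)$ modulo $1$ has density $1+\lambda\partial_x\Psi_i(t,\cdot)$. Let $V_i$ be a primitive of $v_i$ with zero mean. By Step 1,
$$\mathbb E\,v_i(\tau_i)=\lambda(1-E_i)\cos\Omega t,\qquad \mathbb E\,V_i(\tau_i)=-\lambda\langle v_i,\Psi_i(t,\cdot)\rangle=-\lambda E_i\Omega^{-1}\sin\Omega t .$$
Differentiating the second identity gives $\mathbb E[\dot\tau_iv_i(\tau_i)]=-\lambda E_i\cos\Omega t$ for almost every $t$.

*Step 3: a negative trace.* Let $C_{ij}=\int_0^1\dot\tau_i\,v_i(\tau_i)\,v_j(\tau_j)\,dt$. Then $C_{ii}=1$. By independence, $\mathbb E\,C_{ij}=-\frac12\lambda^2E_i(1-E_j)$ for $i\ne j$. Since $E_i(1-E_i)\le\frac14$,
$$\mathbb E\sum_{i\ne j}C_{ij}\le-\frac{\lambda^2N(N-1)}8 .\tag{4}$$
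The Hessian of $\phi$ is $Q=I+\mathbf 1\mathbf 1^\top$, and $\operatorname{tr}(CQ)=2N+\sum_{i\ne j}C_{ij}$. This has negative expectation, because $N-1>1936M^2/\rho^2=16/\lambda^2$. Fix clocks for which $\operatorname{tr}(CQ)<0$.

*Step 4: the closed loop.* Each agent resets once per unit of time. If $u$ were constant over a period of agent $i$, that period would give $p_i/a=(CQu)_i+ab_i$, where $b$ does not depend on $u$. While $u$ stays in a bounded set, each update has size $O(\gamma)$. Hence, for integers $k\ge1$,
$$u(k+1)=u(k)-\gamma\big(CQu(k)+ab\big)+O(\gamma^2),$$
and $u(1)=u(0)+O(\gamma)$. This is a consistent Euler scheme for $\dot u=-CQu-ab$, so it converges to that equation on bounded intervals as $\gamma\to0$. The matrix $-CQ$ has an eigenvalue with positive real part. The equation therefore has an unbounded solution with $\|u(0)\|<r$, and the claim follows. ∎

**Remark 3.2.** The threshold on $N$ is large when $\rho$ is small, but the oracle property of [1] is lost already for $N=2$. By (4), some admissible clocks give $C_{ij}\le-\lambda^2/8$ for a pair $i\ne j$. The estimation error then grows linearly with the gradient and does not vanish with $a$.

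## 4 Algorithm Description: Static Maps

Every agent now runs the same controller. Its parameters are $\kappa$, $\mu$, an amplitude $a>0$, and the maps $g,h$ of (2). Agent $i$ measures
$$y_i=y+w_i,\qquad |w_i(t)|\le\nu:=\mu a^2/100,$$
where the measurable noises $w_i$ are otherwise arbitrary.

### 4.1 The Cost as a Broadcast Channel: The Main Idea

Strong convexity gives $\phi(u+d)+\phi(u-d)-2\phi(u)\ge\mu\|d\|^2$. Therefore
$$\|d\|\ge a\quad\Longrightarrow\quad \phi\ \text{ has range at least }50\nu\text{ on }\{u,\ u+d,\ u-d\}.\tag{5}$$
A nonempty group of agents that moves up together and then down together is thus heard by everyone, whatever the gradient is.

To use (5), the agents must move together, so they resynchronize in every round. They do this with a ladder of thresholds: when one agent crosses a threshold, all have crossed the previous one. An agent that fails to hear its own signal doubles its amplitude, which forces a disordered network to synchronize. Once the channel works, the agents form a queue and measure their partial derivatives one at a time.

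### 4.2 Formulation as a Hybrid System

Besides its timer, its mode and a counter of periods, agent $i$ stores the following variables:

- the optimizer state $\eta_i$, a gradient estimate $\hat g_i$, and an integrator $p_i$;
- a flag (*waiting* or *served*), a rank $c_i\in\mathbb Z_{\ge0}$, and a seed $x_i\in[0,1)$;
- an amplitude $A_i\ge a$ and a set $S_i\subseteq\{0,1,2,3\}$;
- two peak detectors, whose difference $r_i$ is the range of $y_i$ since they were last cleared.

The *symbol* of the agent is $\lfloor2x_i\rfloor\in\{0,1\}$ if it is waiting and $c_i=0$. It is $2$ if the agent is waiting and $c_i>0$, and $3$ if the agent is served.

The input $z_i$ is $u_i=h(\eta_i)$ plus an offset. A *round* is one passage through the modes below. All decisions are taken at resets.

| Mode | Offset | The mode ends |
|---|---|---|
| Rest | $0$ | after $W$ periods without a restart |
| Listen | $0$ | when $r_i\ge10\nu$, or after $T_1$ periods |
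| Up | $+A_i$ | when $r_i\ge25\nu$, or after $T_2$ periods |
| Hold | $+A_i$ | after $T_h$ periods |
| Down | $-A_i$ | when $r_i\ge40\nu$, or after $T_3$ periods |
| Talk | see below | after phases $m=0,\dots,17$, of $n_m$ periods each |

Each mode lasts at least one period. Rest *restarts* at any reset with $r_i\ge5\nu$, and this takes precedence over leaving it. The peak detectors are cleared when Rest starts or restarts, and are not cleared again before Talk.

**Talk.** On entry, $S_i$ is emptied and $p_i$ is reset to zero. The offset is $-A_i$ in phase $0$. An agent with symbol $\sigma$ uses the offset $+A_i$ in phase $4\sigma+3$, the offset $-A_i$ in phase $4\sigma+4$, and $0$ in the remaining phases.

For each $\varsigma\in\{0,1,2,3\}$, the agent measures the range of $y_i$ over its phases $4\varsigma+2$ to $4\varsigma+4$. It adds $\varsigma$ to $S_i$ if this range is at least $45\nu$.

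The PRLI obeys $\dot p_i=\dot\tau_iy_i$ during the $k_m$-th period of phase $m=4\sigma+3$, and $\dot p_i=-\dot\tau_iy_i$ during the $k_m$-th period of phase $m=4\sigma+4$. Otherwise $\dot p_i=0$.

**End of a round.** If its own symbol is not in $S_i$, the agent *fails* and doubles $A_i$. Otherwise it *succeeds*: it applies the relevant rule below and then sets $A_i=a$. In both cases it enters Rest.

- **(R1)** $S_i$ contains both $0$ and $1$. An agent with symbol $1$ or $2$ increases $c_i$ by one.
- **(R2)** $S_i$ contains exactly one of $0$ and $1$. An agent with symbol $0$ or $1$ becomes served, sets $\hat g_i=p_i/(2A_i)$, and replaces $x_i$ by $2x_i\bmod1$. An agent with symbol $2$ decreases $c_i$ by one. An agent with symbol $3$ increases $c_i$ by one.
- **(R3)** $S_i$ contains $2$ but neither $0$ nor $1$. An agent with symbol $2$ sets $c_i=0$.
- **(R4)** $S_i=\{3\}$. The agent becomes waiting and replaces $\eta_i$ by $g(\eta_i,\hat g_i)$.

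**Durations.** The numbers of periods are the smallest integers that satisfy, in this order,
$$\begin{aligned}
&T_h>\kappa+1,\qquad \Delta_0:=\kappa(T_h+3)+1,\\
&k_m\ge\Delta_m+2,\qquad n_m>\Delta_m+\kappa k_m,\qquad \Delta_{m+1}:=\Delta_m+(\kappa-1)n_m\qquad(0\le m\le17),\\
&D:=\kappa\textstyle\sum_mn_m,\qquad W>2D+\Delta_0,\\
&T_1>2\kappa W,\qquad T_2>\kappa(2W+T_1),\qquad T_3>\kappa(2W+T_1+T_2+T_h).
\end{aligned}\tag{6}$$
Talk lasts at most $D$. We also put
$$T:=\kappa(2W+T_1+T_2+T_h+T_3)+D+1 .$$
This constant depends only on $\kappa$ and is bounded by a polynomial in $\kappa$. It is large, and we have not tried to reduce it.

The initial values of all variables, including the mode, are arbitrary within their ranges. We say that an agent starts in the *default state* if it is at the beginning of Rest and waiting, with $c_i=0$ and $A_i=a$.

### 4.3 Properties of the Solutions

A time $t\ge1$ is *steady* if $z$ is constant on $[t-1,t]$. It is *calm* if all agents are in Rest throughout $[t-1,t]$. The output is *settling* if $|y(t)-\phi(z(t))|\le\nu$ at every steady time. In that case
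$$|y_i(t)-\phi(z(t))|\le2\nu\quad\text{at every steady time.}\tag{7}$$
A static map is settling. The more general notion is used in Section 6.

**Proposition 4.1 (The "Broadcast" Property).** *Let Assumption 1 hold, let the output be settling, and let $t_c$ be calm. There is a calm time in $(t_c,t_c+T]$ by which every agent has ended exactly one more round. In that round:*

1. *every $S_i$ equals the set of symbols held in the network, so every agent succeeds;*
2. *$|p_i-\phi(u+d)+\phi(u-d)|\le4\nu$, where $u=u(t_c)$, and $d_j=A_j$ if agent $j$ has the same symbol as agent $i$, and $d_j=0$ otherwise.*

*Proof.* Write $A=(A_1,\dots,A_N)$.

*Step 1: all agents reach Listen.* From $t_c$ until some agent leaves Listen, $z=u$ and all times are steady. By (7), the measurements of an agent over this interval have range at most $4\nu$. Each agent therefore restarts Rest at most once in it.

When an agent leaves Rest, $r_i<5\nu$ and its peak detectors include a measurement from this interval. Hence $r_i<9\nu$ for as long as the interval lasts. The first exit from Listen is thus a time-out, later than $t_c+T_1$. It follows that at $t_a:=t_c+2\kappa W$ all agents are in Listen, with $r_i<9\nu$.

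Let $R(t)$ be the range of $y$ on $[t_a,t)$. Until agent $i$ enters Talk,
$$R(t)-2\nu\le r_i(t)<R(t)+11\nu .$$
So, up to the first entry into Talk,
$$r_j(t)>r_i(t)-13\nu\qquad\text{for all }i,j.\tag{8}$$

*Step 2: all agents are up together.* Let $t_u$ be the first time at which an agent leaves Up. If this is a time-out, then $t_u>t_c+T_2$, and by (6) everyone has left Listen. Otherwise (8) gives $r_j(t_u)>10\nu$ for all $j$, and everyone leaves Listen by $t_u+\kappa$. Nobody leaves Hold before $t_u+T_h$. Thus $z=u+A$ on $[t_u+\kappa,t_u+T_h)$, and this interval contains a steady time.

*Step 3: all agents enter Talk within $\Delta_0$ of each other.* Let $t_d$ be the first time at which an agent leaves Down. If this is a time-out, then by (6) everyone has reached Down. Otherwise (8) gives $r_j(t_d)>25\nu$ for all $j$, and everyone reaches Down by $t_d+\kappa(T_h+2)$.

Phase $0$ of Talk keeps the offset $-A_i$ and lasts longer than $\Delta_0$. Therefore $t':=t_d+\kappa(T_h+2)+1$ is a steady time with $z=u-A$. Any agent still in Down has now measured the cost at $u$, $u+A$ and $u-A$ at steady times. By (5) and (7) it has $r_i\ge46\nu$, so it leaves Down by $t'+\kappa=t_d+\Delta_0$.

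*Step 4: the phases overlap.* Suppose that all agents enter phase $m$ during $[s,s+\Delta_m]$. Then all are in phase $m$ throughout $[s+\Delta_m,s+n_m)$, an interval longer than $1$. They leave it during $[s+n_m,\,s+n_m+\Delta_{m+1}]$. By induction this applies to every phase. In particular, two agents in Talk are never more than one phase apart, and nobody changes $u_i$ before everyone has reached phase $17$.

Fix $\varsigma$. While agent $i$ is in phases $4\varsigma+2$ to $4\varsigma+4$, and during the preceding unit of time, all agents are in phases $4\varsigma+1$ to $4\varsigma+5$. Only holders of $\varsigma$ have nonzero offsets in those phases. If there is no holder, the range measured by agent $i$ is at most $4\nu$. If there is one, agent $i$ sees three points of the form (5) at steady times, and the range is at least $46\nu$. This proves claim 1.

The $k_m$-th period of any agent in phase $m$ lies in
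$$[s+k_m-1,\ s+\Delta_m+\kappa k_m]\subset[s+\Delta_m+1,\ s+n_m).$$
These times are steady, so (7) gives claim 2.

*Step 5: return to Rest.* The agents enter Rest within $\Delta_{18}\le\Delta_0+D<W-1$ of each other, and each stays there for at least $W$. The time one unit after the last entry is therefore calm. Adding the maximal durations of the modes shows that it is at most $t_c+T$. ∎

It remains to reach a calm time from an arbitrary state. We say that a *burst* begins at $s\ge0$ if $y$ has range at least $43\nu$ on $[s,s+D]$.

**Lemma 4.2.** *If a burst begins at $s$, then $s+2D+\Delta_0$ is calm, whatever the state of the network at time $s$.*

*Proof.* We show that every agent starts or restarts Rest during $[s,\,s+2D+\Delta_0-1]$. This suffices, because it then stays in Rest until at least $s+W>s+2D+\Delta_0$.

An agent that is in Talk at some time in $[s,s+D]$ enters Rest by $s+2D$. Consider any other agent that does not restart Rest during $[s,s+D]$. Its peak detectors record the whole burst, so afterwards $r_i\ge41\nu$. If it is in Rest, it restarts at its next reset. Otherwise it has crossed all three thresholds of the ladder. It then enters Talk within $\kappa(T_h+3)=\Delta_0-1$, and enters Rest at most $D$ later. ∎

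**Lemma 4.3.** *Let Assumption 1 hold and let $y=\phi(z)$. Put*
$$X:=NT+\big(\phi(z(0))-\phi(u^\star)\big)/\nu .$$
*From every initial state there is a calm time $t_c\le NT(\log_2X+7)$, up to which each agent has succeeded at most twice.*

*Proof.* Call a round *genuine* if its Talk mode begins after time $0$. Only the first round of an agent can fail to be genuine. Let $t_s\le\infty$ be the first time at which an agent succeeds in a genuine round. By Proposition 4.1, $t_s\le t+T$ for every calm time $t$. By Lemma 4.2, $t_s\le s+2T$ whenever a burst begins at $s$.

Let $n=\lceil\log_2X\rceil+1$ and $\bar t=(n+2)NT$. Suppose that $t_s>\bar t+2T$. Then no burst begins in $[0,\bar t]$, so
$$y(t)\le y(0)+43\nu(\bar t+1)\qquad\text{on }[0,\bar t].\tag{9}$$
Moreover, no time up to $\bar t+1$ is calm. For each $s\in[0,\bar t]$, some agent is therefore outside Rest at a moment of $[s,s+1]$, and it ends a round in $(s,s+T]$. At least $(n+2)N$ rounds end in $(0,\bar t]$, so some agent $i$ ends at least $n+2$ of them.

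The rounds $2,\dots,n+1$ of this agent fail. In round $n+2$ it applies both $u_i+A_i$ and $u_i-A_i$, with $A_i\ge2^na$. One of these inputs is at distance at least $A_i$ from $u_i^\star$. At that moment $y-\phi(u^\star)\ge\mu A_i^2/2\ge50\nu\,4^n$. With (9), this gives
$$50\cdot4^n\le X+43(\bar t+1)\le44(n+3)X .$$
But $50\cdot4^n\ge100\cdot2^nX>44(n+3)X$, a contradiction. Hence $t_s\le\bar t+2T\le NT(\log_2X+6)$.

The agent that succeeds at $t_s$ has measured a range of at least $45\nu$ during Talk. A burst therefore begins at the start of that Talk. Lemma 4.2 gives a calm time $t_c\in[t_s,t_s+W)$. Each agent succeeds at most once before $t_s$, and ends at most one round in $[t_s,t_c]$. ∎

## 5 Global Properties of the Network

For the initial seeds $x=(x_1,\dots,x_N)$, define
$$\delta(x):=\min_{i\ne j}\ \min_{m,n\in\{0,1,2,3\}}\operatorname{dist}\big(2^mx_i-2^nx_j,\ \mathbb Z\big).$$
The set $\{\delta=0\}$ is closed and lies in finitely many hyperplanes. It does not depend on the cost, the clocks, the noises, or the other state variables.

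**Theorem 5.1 (The "Oracle" Property Without Coordination).** *Let Assumption 1 hold, and suppose that either*

*(a) $y=\phi(z)$ and the initial state is arbitrary with $\delta:=\delta(x)>0$; or*

*(b) the output is settling, all agents start in the default state, and $\delta:=\min_{i\ne j}|x_i-x_j|>0$.*

*Then, for all admissible clocks and noises, there are calm times $t_0<t_1<\cdots$ such that, for all $k\ge0$ and all $i$,*
$$t_{k+1}-t_k\le(N+1)T,$$
$$\eta_i(t_{k+1})=g\big(\eta_i(t_k),\ \partial_i\phi(u(t_k))+e_i^k\big),\qquad\|e^k\|_\infty\le La .\tag{10}$$
*On $[t_k,t_{k+1}]$, each $\eta_i$ is updated exactly once and $\|z-u\|_\infty\le a$. In case (a),*
$$t_0\le NT\big(\log_2X+4\log_2(1/\delta)+15\big).$$
*In case (b), $t_0\le1+4NT\lceil\log_2(1/\delta)\rceil$.*

The error bound in (10) holds at every operating point, and does not depend on $N$ or $\kappa$. The drift affects only the constant $T$.

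*Proof.* Let $t_c$ be the calm time of Lemma 4.3 in case (a), and let $t_c=1$ in case (b). By Proposition 4.1, from $t_c$ on the agents execute common rounds of duration at most $T$, and all apply the same rule in each round.

*Step 1: sweeps.* Divide these rounds into *sweeps*, each ending with an application of (R4). Rule (R3) is always followed by (R1) or (R2). Rule (R1) is always followed by (R2). Each application of (R2) serves at least one waiting agent. A sweep therefore has at most $3N+1$ rounds.

In case (a), discard the first sweep. Number the remaining sweeps $1,2,\dots$. Each of them starts with all agents waiting and $A_i=a$, and serves every agent exactly once.

Let $\bar x_i$ be the seeds at the start of sweep $1$. In case (a), each seed has been doubled at most twice up to $t_c$, and at most once in the discarded sweep. In case (b), $\bar x=x$. In both cases $|\bar x_i-\bar x_j|\ge\delta$ for $i\ne j$.

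*Step 2: the agents separate.* At the end of a numbered sweep, the rank of an agent is the number of applications of (R2) after the one that served it. So the ranks form an initial segment of $\mathbb Z_{\ge0}$, and two agents have equal ranks exactly when they were served together.

In the next sweep, (R1) and (R2) preserve the property that the ranks of the waiting agents form an initial segment. Hence (R3) never applies. These two rules also keep distinct ranks of waiting agents distinct. Agents served separately in one sweep are therefore served separately in all later sweeps.

Agents served together in sweep $k$ have the same $k$-th binary digit of $\bar x$. They were also served together in sweeps $1,\dots,k-1$, so $|\bar x_i-\bar x_j|<2^{-k}$. From sweep $B:=\lceil\log_2(1/\delta)\rceil$ on, every agent is thus served alone. After sweep $B$, the ranks are distinct and each sweep has exactly $N+1$ rounds.

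*Step 3: the gradient.* Let $t_k$ be the calm time that follows sweep $B+k$. The point $u$ changes only at the end of a sweep. An agent served alone is the only holder of its symbol. By Proposition 4.1 and the Lipschitz bound on $\nabla\phi$,
$$|\hat g_i-\partial_i\phi(u)|\le\frac{La}2+\frac{2\nu}a=\frac{La}2+\frac{\mu a}{50}\le La .$$
Rule (R4) now gives (10). Finally, $t_0\le t_c+(B+1)(3N+1)T$ in case (a), and $t_0\le1+B(3N+1)T$ in case (b). ∎

**Corollary 5.2.** *In Theorem 5.1, suppose that (2) is ISS with respect to $\eta^\star$. Then*
$$\|\eta(t_k)-\eta^\star\|\le\beta\big(\|\eta(t_0)-\eta^\star\|,k\big)+\alpha\big(\sqrt N\,La\big).$$
*On compact sets of admissible initial states, $t_0$ and the values of $\eta$ and $z$ on $[0,t_0]$ are bounded, uniformly over clocks and noises. For gradient descent with step size $1/L$,*
$$\|u(t_k)-u^\star\|\le(1-\mu/L)^k\,\|u(t_0)-u^\star\|+\sqrt N\,La/\mu .$$

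*Proof.* The first bound follows from (10). The time $t_0$ is bounded on compact sets because $\delta$ is continuous and $X$ is locally bounded. In case (a), boundedly many resets occur before $t_0$, and each period maps bounded sets of states to bounded sets. In case (b), the same holds round by round, by claim 2 of Proposition 4.1. The last bound holds because $u\mapsto u-\nabla\phi(u)/L$ is a contraction with factor $1-\mu/L$. ∎

**Remark 5.3 (Recovery from faults).** If the seeds lie on disjoint periodic orbits of the doubling map, then $\delta(x)$ stays bounded away from zero. Case (a) then applies from any time onward. The network recovers from any corruption of the other variables, and from any change of the cost that preserves Assumption 1.

**Remark 5.4 (Exact convergence).** Consider case (b) with a static map and no noise. Let every agent multiply $a$ by a fixed $q\in(0,1)$ whenever it applies (R4), and rescale $\nu$ accordingly. The agents share the same $a$ at each calm time, and Step 5 of Proposition 4.1 does not involve the thresholds. The proof above then gives $\|e^k\|_\infty\le Laq^k$. With gradient descent, the applied input $z$ converges exponentially to $u^\star$.

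Two features of Theorem 5.1 cannot be improved. The first part below is the symmetry argument of Angluin [14].

**Proposition 5.5.** *Consider any network of deterministic agents on a static map.*

1. *If the agents are identical and two of them start in the same state, then for some clocks and noises their inputs coincide forever, whatever the cost.*
2. *If inputs change only at resets, then for some clocks no gradient estimate formed by time $N$ has bounded error over the costs of Assumption 1.*

*Proof.* For the first claim, give the two agents the same clock and zero noise. They receive the same measurements, so their states remain equal.

For the second, take zero noise and let all resets occur at the positive integers. On $[0,N)$ the input takes values $z^0,\dots,z^{N-1}$. Choose $\xi\ne0$ orthogonal to all $z^k-z^0$. The costs $\phi(z)+s\,\xi^\top(z-z^0)$, $s\in\mathbb R$, satisfy Assumption 1 and produce the same measurements on $[0,N)$. Their gradients differ from $\nabla\phi$ by $s\xi$. ∎

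For instance, suppose that the agents differ only in their initial inputs. Each can take as its seed a fixed injective function of that input. Theorem 5.1(b) and Proposition 5.5 then give an exact criterion: identical deterministic agents can minimize every cost of Assumption 1, under all admissible clocks, if and only if their initial inputs are pairwise distinct.

## 6 Interconnections with Dynamic Plants

Let the output now be generated by
$$\varepsilon\dot\theta=f(\theta,z),\qquad y=\psi(\theta,z).\tag{11}$$

**Assumption 2.** The map $f$ is locally Lipschitz and $\psi$ is continuous. There are a continuous map $\chi$ and $\beta_0\in\mathcal{KL}$ such that, for every constant input $u$,
$$\|\theta(t)-\chi(u)\|\le\beta_0\big(\|\theta(0)-\chi(u)\|,\ t/\varepsilon\big).$$
The steady-state cost $\phi(u)=\psi(\chi(u),u)$ satisfies Assumption 1.

**Theorem 6.1.** *Let Assumption 2 hold and let (2) be ISS. Fix $N$, a number $\delta>0$, and a compact set $K$. There is $\varepsilon^*>0$ such that, for all $\varepsilon\in(0,\varepsilon^*)$, the following holds. If the agents start in the default state with seeds at least $\delta$ apart, and $(\eta(0),\theta(0))\in K$, then the output of (11) is settling for all admissible clocks and noises. Consequently, Theorem 5.1(b) and Corollary 5.2 apply.*

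*Proof.* By Corollary 5.2, there is a compact set $Z$ that contains $z(t)$ for all $t$, for all such initial states and every settling output. We show that, for small $\varepsilon$, the output of (11) is settling for as long as $z$ stays in $Z$.

Let $d_Z$ be the diameter of $\chi(Z)$. Choose $b_0\ge1+d_Z$ that bounds $\|\theta(0)-\chi(z(0))\|$, and put $b_{m+1}=\beta_0(b_m,0)+d_Z$. This sequence is nondecreasing. Call a maximal interval of constancy of $z$ *long* if its length is at least $1/(N+1)$. The resets of one agent are at least $1$ apart, so among any $N+1$ consecutive intervals one is long.

Take $\varepsilon$ so small that $\beta_0\big(b_N,1/((N+1)\varepsilon)\big)\le1$. By induction, $\|\theta-\chi(z)\|\le b_m$ at the start of each interval, where $m\le N$ counts the short intervals immediately before it. At every steady time, therefore, $\|\theta-\chi(z)\|\le\beta_0(b_N,1/\varepsilon)$. By uniform continuity of $\psi$ on compact sets, $|y-\phi(z)|\le\nu$ at these times when $\varepsilon$ is small.

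Suppose that $z$ first leaves $Z$ at a reset time $t$. Replace the output by $\phi(z)$ from time $t$ on. The modified output is settling and produces the same $z(t)$. This contradicts the choice of $Z$. ∎

## 7 An Illustrative Example

Let three agents start in the default state with seeds $(0,\frac14,\frac12)$. By Proposition 4.1, the sets they hear do not depend on the cost, the clocks or the noises.

| Sweep | Sets heard in successive rounds | Order of service |
|---|---|---|
| 1 | $\{0,1\},\ \{0,2\},\ \{1,3\},\ \{3\}$ | 1 and 2 together, then 3 |
| 2 | $\{0,2\},\ \{0,1,3\},\ \{0,2,3\},\ \{1,3\},\ \{3\}$ | 3, then 1, then 2 |
| 3 | $\{0,2\},\ \{0,2,3\},\ \{0,3\},\ \{3\}$ | 2, then 1, then 3 |

After the second sweep all seeds are zero, but the ranks $(1,0,2)$ are distinct and remain so. Every later sweep takes four rounds and returns the full gradient with error at most $La$ in each coordinate.

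## 8 Conclusion

Asynchronous resets destroy the oracle property of PRLIs with prescribed dithers, and in large networks they destroy stability. For a common strongly convex cost, agents that listen to the cost recover the oracle property and, with it, the convergence of any ISS scheme of the form (2). They need no assigned dithers, shared clock, communication links or knowledge of the network size, and they produce gradients in time of optimal order.

The construction relies on strong convexity and on a known bound for the drift, and its constant $T$ is large. Nonconvex costs, smaller constants, and recovery from arbitrary controller states with a dynamic plant remain open.
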